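# The Local Minima of Σ-GIRL

Claude

*Autonomous unpublished manuscript*

## Abstract

Σ-GIRL recovers reward weights by minimizing a covariance-weighted policy-gradient norm over the simplex. The objective is non-convex and is minimized by local search. We determine for which covariance models its local minima can be trusted, assuming only that the objective is well defined on the simplex. Let ρ be the smallest correlation between the gradient estimates of two features along a common direction. Over all Jacobians, the worst ratio between a local and the global minimum is exactly 1/ρ² if ρ > 0, and is unbounded otherwise. Non-global local minima are absent for every exact Jacobian of an optimal expert if and only if ρ ≥ 0. This covers diagonal models and, after a transformation, baseline-free REINFORCE with non-negative features. We also characterize the models that have no such minima for any Jacobian. Finally, for positive definite models with $d$ policy parameters and $q$ features, the largest number of strict local minima of positive value is $\binom{d+q-1}{d}$ up to a factor $e^{O(\min\{d,q\})}$, and is exactly $2d$ when $q=2$.

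## 1 Introduction

Gradient-based Inverse Reinforcement Learning (IRL) looks for reward weights under which the expert's policy gradient vanishes. GIRL (Pirotta and Restelli, 2016) does this by minimizing the norm of the estimated gradient, which is a convex problem. Σ-GIRL (Ramponi et al., 2020) also accounts for the covariance Σ of the estimate. Its norm then depends on the unknown weights, and convexity is lost.

Ramponi et al. prove convexity for one family of singular covariance models. In their experiments they keep the best of 5 or 25 runs of a local solver. Their error bound, however, concerns the global minimizer. This leaves a basic question open: *for which Σ is a local minimum of Σ-GIRL a good solution?*

One might expect the answer to depend on the condition number of Σ. We show that it depends on the correlations between features, because Σ-GIRL constrains the weights to be non-negative. For instance, a diagonal model never creates a spurious minimum for the exact Jacobian of an optimal expert, however badly conditioned it is. Without the constraint, a condition number of 4 is enough to create one.

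After introducing the notation (Section 2), we compute the exact worst-case quality of local minima for every Σ and derive statistical guarantees for all stationary points (Section 3). In Section 4, we characterize the models that have no spurious minima for any Jacobian, with and without the constraint. In Section 5, we count the local minima and give a quasi-convex relaxation for non-negatively correlated models. Section 6 discusses related works. All proofs are in Appendix A.

## 2 Preliminaries

The expert's policy has $d\ge1$ parameters. The reward is $\omega^T\phi(s,a)$, with $q\ge2$ features and weights in the simplex $\Delta\subset\mathbb R^q$, whose vertices are $e_1,\dots,e_q$. Let $J^E=\nabla_\theta\psi(\theta)\in\mathbb R^{d\times q}$ be the Jacobian of the feature expectations. An expert who is optimal for $\omega^E$ satisfies $J^E\omega^E=0$, and this is the only property of optimality that we use.

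Σ-GIRL takes two inputs. The first is a matrix $J\in\mathbb R^{d\times q}$, normally an estimate of $J^E$. The second is a positive semidefinite model $\Sigma\in\mathbb R^{dq\times dq}$ for the covariance of $\mathrm{vec}(J)$, with $d\times d$ blocks $\Sigma_{jk}$. Define

$$S(\omega,v)=\tfrac12\sum_{j,k}\omega_jv_k(\Sigma_{jk}+\Sigma_{kj}),\qquad S(\omega)=S(\omega,\omega)=(\omega\otimes I_d)^T\Sigma(\omega\otimes I_d).$$

By Theorem 4.1 of Ramponi et al. (2020), the algorithm solves

$$\min_{\omega\in\Delta}\ l(\omega),\qquad l(\omega)=\|J\omega\|^2_{S(\omega)^{-1}},\tag{1}$$

where $\|x\|_A^2=x^TAx$. The function $l$ is invariant under rescaling of ω.

We call Σ *admissible* if $S(\omega)\succ0$ on Δ. Every positive definite Σ is admissible. A point $\omega\in\Delta$ is *stationary* if $\nabla l(\omega)^T(v-\omega)\ge0$ for all $v\in\Delta$. Every local minimizer is stationary. A *trap* is a local minimizer that is not global.

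For a direction $y\in\mathbb R^d$, write

$$\langle\omega,v\rangle_y=y^TS(\omega,v)y,\qquad|\omega|_y=\langle\omega,\omega\rangle_y^{1/2}.$$

Under the model, $\langle\omega,v\rangle_y$ is the covariance of the estimated directional derivatives $y^TJ\omega$ and $y^TJv$. For admissible Σ and $u\in\Delta$, the *minimal correlations* are

$$\rho(u)=\min_{j}\ \min_{y\ne0}\ \frac{\langle e_j,u\rangle_y}{|e_j|_y\,|u|_y},\qquad\rho_\Sigma=\min_k\rho(e_k).$$

Their signs can be checked by eigenvalue computations. Indeed, $\rho(u)\ge0$ if and only if $S(e_j,u)\succeq0$ for all $j$, and

$$\rho_\Sigma\ge0\iff\Sigma_{jk}+\Sigma_{kj}\succeq0\ \text{ for all }j,k.\tag{2}$$

## 3 Quality of the Local Minima

The first result compares a stationary point with any other weight vector.

**Theorem 3.1.** *Let Σ be admissible and $u\in\Delta$.*

1. *If $\rho(u)>0$, then for every $J$, every stationary point ω satisfies $l(\omega)\le l(u)/\rho(u)^2$.*
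2. *If $\rho(u)<1$, then for every $t\ge0$ with $t>\rho(u)$ there is a matrix $J$ for which some vertex $e_j$ is a strict local minimizer, $l(e_j)>0$, and $l(u)=t^2\,l(e_j)$.*

*Consequently, if $\rho_\Sigma>0$, the smallest $K$ such that $l(\omega)\le K\min_\Delta l$ for every $J$ and every local minimizer ω is*

$$K=\rho_\Sigma^{-2}.$$

*If $\rho_\Sigma\le0$, no finite $K$ exists.*

### 3.1 Optimal Experts

The value $t=0$ is allowed in Theorem 3.1 exactly when the correlation is negative. This turns out to be the only way in which a trap can survive with unlimited data.

**Theorem 3.2.** *Let Σ be admissible and $\omega^E\in\Delta$. The following are equivalent.*

1. *$\rho(\omega^E)\ge0$.*
2. *Whenever $J\omega^E=0$, the objective decreases strictly along the segment from any $\omega\in\Delta$ with $l(\omega)>0$ to $\omega^E$.*
3. *No $J$ with $J\omega^E=0$ has a trap.*

*These conditions hold for all $\omega^E\in\Delta$ if and only if (2) holds. If they fail and $d\ge q-1$, then some $J$ of rank $q-1$ with $J\omega^E=0$ has a trap that persists under all sufficiently small perturbations of $J$ and Σ.*

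Condition (2) holds for all diagonal models, which Ramponi et al. suggest for large problems. It also passes to their multiple-intention algorithm. There, the M-step minimizes a non-negative combination of objectives (1). Such a combination is again of the form (1), with stacked Jacobians and block-diagonal $\Sigma_{jk}$.

### 3.2 Statistical Analysis

Theorem 3.1 gives an error bound that does not require global optimization.

**Corollary 3.1.** *Let $J$ be an unbiased estimate of $J^E$ with $\mathrm{Cov}[\mathrm{vec}(J)]=\Sigma/n$ and Σ admissible. Suppose that $J^E\omega^E=0$, that the $(q-1)$-th singular value of $J^E$ is $s>0$, and that $\rho(\omega^E)>0$. Let α be the largest angle between $\omega^E$ and a stationary point of (1). Then*

$$\mathbb E[\sin\alpha]\le\Big(\frac{\sqrt d}{\rho(\omega^E)}+q\Big)\sqrt{\frac{\|\Sigma\|_2}{s^2n}}.$$

**Bound Discussion.** For the global minimizer, the proof of Theorem 4.2 of Ramponi et al. bounds the expectation of $\sqrt{2(1-\cos\alpha)}$ by $4\sqrt{dq\|\Sigma\|_2/(s^2n)}$. On the simplex, $\sqrt{2(1-\cos\alpha)}\le\sqrt2\sin\alpha$. Hence Corollary 3.1 extends their bound to all stationary points whenever $\rho(\omega^E)\ge1/\sqrt q$.

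We now turn to the full covariance of an actual estimator. Without a baseline, REINFORCE (Williams, 1992) averages the matrices $gf^T$ over trajectories, where

$$g=\sum_t\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad f=\sum_t\gamma^t\phi(s_t,a_t).$$

Its covariance need not satisfy (2). For non-negative features its second-moment matrix does, and this is enough.

**Corollary 3.2.** *Let $J$ and Σ be the mean and covariance of $gf^T$ under some distribution over trajectories, possibly an empirical one. Assume that Σ is finite and admissible.*

1. *If the features are non-negative and $J\omega^E=0$ for some $\omega^E\in\Delta$, there are no traps.*
2. *Suppose in addition that $\omega^E$ has positive entries and $J$ has rank $q-1$. Run Σ-GIRL with the sample mean and sample covariance of $n$ independent trajectories from this distribution. Almost surely, all its stationary points converge to $\omega^E$ as $n\to\infty$.*
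3. *If all features take values in $[a,b]$ with $a>0$, then, whether or not the expert is optimal, every stationary point ω satisfies*

$$\tilde l(\omega)\le\Big(\frac{a^2+b^2}{2ab}\Big)^2\min_\Delta\tilde l,\qquad\text{where }\tilde l=\frac{l}{1+l}.$$

**A baseline can create a trap.** Consider a one-step problem with actions $a\in\{-1,0,1\}$, policy $\pi_\theta(a)\propto e^{\theta a}$, and features

$$\phi(-1)=(0,1),\qquad\phi(0)=(0,2),\qquad\phi(1)=(1,0).$$

The parameter $\theta=0$ is the unique optimum for $\omega^E=(\frac12,\frac12)$. By Corollary 3.2, the exact objective has no trap. Now subtract the mean feature vector $(\frac13,1)$ as a baseline. The gradient variance at $\omega^E$ drops from $1/6$ to $1/54$, but the exact objective becomes

$$\tilde l(\omega)=\frac{3(\omega_1-\omega_2)^2}{\omega_1^2+(2\omega_1-3\omega_2)^2}.$$

It increases from $3/5$ to $2/3$ as $\omega_2$ goes from $0$ to $1/4$. Thus $e_1$ is a trap whose basin is a quarter of the simplex.

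## 4 Covariance Models without Traps

Corollary 4.1 of Ramponi et al. states that (1) is convex when $\Sigma=\mathbf 1\mathbf 1^T\otimes Q$. We prove the converse. We also show that, up to rescaling the features, no other model is free of traps for all Jacobians.

**Theorem 4.1.** *For admissible Σ, the following are equivalent.*

1. *No $J$ has a trap.*
2. *The objective is quasi-convex on Δ for every $J$.*
3. *$\rho_\Sigma=1$.*
4. *$\Sigma=aa^T\otimes Q$ for some vector $a$ with positive entries and some $Q\succ0$.*

*The objective is convex on Δ for every $J$ if and only if $\Sigma=\mathbf 1\mathbf 1^T\otimes Q$ with $Q\succ0$.*

In particular, every positive definite model has a trap for some $J$. The traps of Theorem 3.1 are at vertices, so one may hope to avoid them by allowing weights of both signs. When $d\ge q$, this succeeds only if (1) is an eigenvalue problem.

**Theorem 4.2.** *Let $\Sigma\succ0$, and minimize $l$ over $\mathbb R^q\setminus\{0\}$. If $d<q$, no $J$ has a trap. If $d\ge q$, exactly one of the following holds.*

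1. *There are $B\succ0$ and $Q\succ0$ with $\Sigma_{jk}+\Sigma_{kj}=2B_{jk}Q$ for all $j,k$. Then $l(\omega)=\|J\omega\|^2_{Q^{-1}}/(\omega^TB\omega)$, and no $J$ has a trap.*
2. *Every $J$ in some non-empty open set has a trap.*

The unconstrained problem asks for the matrix of rank less than $q$ nearest to $J$ in the norm induced by $\Sigma^{-1}$. Theorem 4.2 is therefore a converse to the Eckart–Young theorem in corank one. If local minimization of $l$ always finds the nearest matrix, then a singular value decomposition already solves the problem.

Removing the constraint also destroys Theorem 3.2. Let $d=q=2$, and let both rows of $J$ equal $(1,-1)$, so that $l(\frac12,\frac12)=0$. Let Σ be diagonal, with variances $(1,4)$ in the first row and $(4,1)$ in the second. Then

$$l(1+t,-1+t)=\tfrac85\big(1+\tfrac{11}{25}t^2\big)+O(t^4),$$

so $(1,-1)$ is a trap.

## 5 Number of Local Minima

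The zeros of $l$ form a convex subset of Δ, so we count the remaining minima. Let $N(d,q)$ be the largest number of strict local minimizers of positive value that (1) can have, over all $J$ and all $\Sigma\succ0$.

**Theorem 5.1.** *For all $d\ge1$ and $q\ge2$,*

$$\binom{d+q-1}{d}\ \le\ N(d,q)\ \le\ 16^{\min\{d,q\}-1}\binom{d+q-1}{d},$$

*and $N(d,2)=2d$. The lower bound in the display holds already for diagonal Σ. For $q\ge3$, there are also $\Sigma\succ0$, $\omega^E\in\Delta$ and $J$ with $J\omega^E=0$ that give at least $\binom{d+q-2}{d}$ traps.*

For fixed $q$, the number of minima can therefore grow as $d^{q-1}$, and no faster. With 20 policy parameters and 5 features, a diagonal model can have more than $10^4$ of them. The construction uses variances of widely different magnitudes.

### 5.1 A Quasi-Convex Relaxation

Diagonal models have $\rho_\Sigma=0$. For a general $J$, their local minima can thus be both numerous and arbitrarily poor. A good point can nevertheless be found by convex optimization. Define

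$$l_0(\omega)=\max_{y\ne0}\frac{(y^TJ\omega)^2}{\big(\sum_j\omega_j|e_j|_y\big)^2}.$$

**Theorem 5.2.** *Let Σ be admissible with $\rho_\Sigma\ge0$. For $\omega\in\Delta$ and $t\ge0$, we have $l_0(\omega)\le t^2$ if and only if there are $x_1,\dots,x_q\in\mathbb R^d$ such that*

$$\sum_jx_j=J\omega,\qquad\|x_j\|_{\Sigma_{jj}^{-1}}\le t\,\omega_j\quad\text{for all }j.\tag{3}$$

*Hence $l_0$ is quasi-convex. Every global minimizer $\omega_0$ of $l_0$ on Δ satisfies*

$$l(\omega_0)\le\frac{q}{1+(q-1)\rho_\Sigma}\,\min_\Delta l.$$

For fixed $t$, (3) is a second-order cone feasibility problem in $(\omega,x)$, so $l_0$ can be minimized by bisection. The factor is at most $\min\{q,1/\rho_\Sigma\}$, whereas for local search it is $1/\rho_\Sigma^2$. The convex surrogate of Ramponi et al. (Theorem B.1) does not require (2), but its guarantee is additive and deteriorates as Σ becomes singular.

## 6 Related Works

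**Weighted low-rank approximation.** The reduction to (1) follows Manton et al. (2003). Ottaviani et al. (2014) count the complex critical points of unconstrained weighted low-rank problems, and exhibit a $3\times3$ rank-one instance with seven local minima. The upper bound of Theorem 5.1 combines an algebraic count of this kind with a bound on the support of a minimizer. The lower bound produces real local minima in every dimension. Sharp conditions for the absence of traps are known in matrix sensing (Zhang et al., 2019). They require approximate isometry, while (2) allows any condition number.

**Continuously updated moment estimators.** Objective (1) is the criterion of Hansen et al. (1996) for linear moments. It is classical that a Kronecker covariance makes it a Rayleigh quotient, so the content of Theorem 4.2 is the converse. Moreira et al. (2026) show that with one free coefficient, a non-constant objective has at most $4d-2$ finite stationary points. That degree count underlies our bound $N(d,2)\le2d$, and our construction makes all $4d-2$ points real. Forneron and Zhong (2023) prove global convergence for non-convex moment problems, but their weighting matrix does not depend on the parameter. The relation between $l$ and $\tilde l$ is noted by Newey and Smith (2004).

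**Techniques.** The limiting argument for Theorem 4.2 is in the spirit of the spherical two-piece property (Banchoff, 1970). The regions used in Theorem 5.1 are cells of a tropical hyperplane arrangement (Develin and Sturmfels, 2004). The relaxation (3) uses column-wise uncertainty sets, as in Soyster (1973).

## 7 Conclusions

The reliability of local search in Σ-GIRL is governed by the minimal correlation. Its sign decides whether the exact Jacobian of an optimal expert can have a trap. When it is positive, its value gives the exact worst-case loss. A variance-reducing baseline can create traps, so it affects optimization as well as estimation.

Some questions remain open. In general we determine $N(d,q)$ only up to a factor exponential in $\min\{d,q\}$. Corollary 3.2 does not cover G(PO)MDP. It would also be useful to find the best baseline that preserves (2) for the second-moment matrix.

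## A Proofs and Derivations

### A.1 Proofs of Section 3

**Lemma A.1.** *If $S(\omega)\succ0$, then*

$$l(\omega)=\max_{y\ne0}\frac{(y^TJ\omega)^2}{|\omega|_y^2}.\tag{4}$$

*Now set $y=S(\omega)^{-1}J\omega$ and define the linear map $Lv=Jv-2S(\omega,v)y$. Then $l(\omega)=|\omega|_y^2$ and, whenever $S(\omega+v)\succ0$,*

$$l(\omega+v)=l(\omega)+2\big(y^TJv-\langle\omega,v\rangle_y\big)-|v|_y^2+\|Lv-S(v)y\|^2_{S(\omega+v)^{-1}}.\tag{5}$$

*In particular,*

$$\nabla l(\omega)^Tv=2\big(y^TJv-\langle\omega,v\rangle_y\big),\qquad\nabla l(\omega)^T\omega=0.\tag{6}$$

*Proof.* Equation (4) is the Cauchy–Schwarz inequality. The definition of $y$ gives $l(\omega)=y^TJ\omega=|\omega|_y^2$. For $\omega'=\omega+v$, expanding the square gives

$$l(\omega')=2y^TJ\omega'-|\omega'|_y^2+\|J\omega'-S(\omega')y\|^2_{S(\omega')^{-1}}.$$

Substituting $S(\omega')=S(\omega)+2S(\omega,v)+S(v)$ yields (5). The last two terms of (5) are $O(\|v\|^2)$, which gives (6). ∎

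**Lemma A.2.** *If $\rho(u)\ge0$, then $\langle\omega,u\rangle_y\ge\rho(u)|\omega|_y|u|_y$ for all $\omega\in\Delta$ and all $y$. If $\rho_\Sigma\ge0$, then $\rho(u)\ge\rho_\Sigma$ for all $u\in\Delta$, and $\rho(u)>0$ whenever $u$ has positive entries.*

*Proof.* Since $|\cdot|_y$ is a seminorm,

$$\langle\omega,u\rangle_y=\sum_j\omega_j\langle e_j,u\rangle_y\ge\rho(u)|u|_y\sum_j\omega_j|e_j|_y\ge\rho(u)|u|_y|\omega|_y.$$

Let $\rho_\Sigma\ge0$. Applying this inequality with $(u,e_j)$ in place of $(\omega,u)$ shows that $\rho(u)\ge\rho_\Sigma$. Moreover, $\langle e_j,u\rangle_y\ge u_j|e_j|_y^2$, which is positive on the unit sphere if $u_j>0$. ∎

**Proof of Theorem 3.1.** *Part 1.* We may assume $l(\omega)>0$, so that $y=S(\omega)^{-1}J\omega\ne0$. We have

$$\sqrt{l(u)}\ \ge\ \frac{y^TJu}{|u|_y}\ \ge\ \frac{\langle\omega,u\rangle_y}{|u|_y}\ \ge\ \rho(u)|\omega|_y=\rho(u)\sqrt{l(\omega)}.$$

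The first inequality is (4), the second is stationarity together with (6), and the third is Lemma A.2.

*Part 2.* Let $(j,y)$ attain the minimum defining $\rho(u)$. Since $\rho(u)<1$, we have $u\ne e_j$. So $u_j<1$, and $u$ and $e_j$ are linearly independent. Choose any $J_0$ with

$$J_0e_j=S(e_j)y,\qquad J_0u=t\,\frac{|e_j|_y}{|u|_y}\,S(u)y.$$

Define $w\in\mathbb R^q$ by

$$w_k=\langle e_j,e_k\rangle_y+\eta\,\mathbb 1\{k\ne j\},\qquad\eta=\frac{(t-\rho(u))\,|e_j|_y|u|_y}{1-u_j}>0.$$

Then $w^Te_j=|e_j|_y^2=y^TJ_0e_j$ and $w^Tu=t|e_j|_y|u|_y=y^TJ_0u$. Therefore

$$J=J_0+y\,(w-J_0^Ty)^T/\|y\|_2^2$$

agrees with $J_0$ on $e_j$ and $u$, and satisfies $J^Ty=w$. It follows that $l(e_j)=|e_j|_y^2>0$ and $l(u)=t^2|e_j|_y^2$. By (6),

$$\nabla l(e_j)=2\eta(\mathbf 1-e_j).\tag{7}$$

The derivative is positive in every feasible direction, so $e_j$ is a strict local minimizer.

*The constant $K$.* Let $\rho_\Sigma>0$. Part 1 at a global minimizer $u$, with Lemma A.2, gives $K\le\rho_\Sigma^{-2}$. Also $K\ge1$, since some $J$ has $\min_\Delta l>0$. If $\rho_\Sigma<1$, of either sign, apply Part 2 at a vertex $u$ with $\rho(u)=\rho_\Sigma$ and let $t\downarrow\max\{\rho_\Sigma,0\}$. This gives the remaining claims. ∎

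**Proof of Theorem 3.2.** Write $u=\omega^E$. If $\rho(u)\ge0$, then $S(\omega,u)\succeq0$ for all $\omega\in\Delta$. Hence

$$S(\omega+tu)=S(\omega)+2tS(\omega,u)+t^2S(u)$$

is strictly increasing in the positive definite order for $t\ge0$. If $Ju=0$ and $J\omega\ne0$, then $l(\omega+tu)=\|J\omega\|^2_{S(\omega+tu)^{-1}}$ decreases strictly to zero. By scale invariance, this is statement 2. Statement 2 clearly implies statement 3.

If $\rho(u)<0$, Part 2 of Theorem 3.1 with $t=0$ gives a matrix with $Ju=0$ and a trap $e_j$. So statement 3 implies statement 1. The claim about all $\omega^E$ follows from Lemma A.2.

By (7), this trap is certified by the strict inequalities $l(e_j)>l(u)$ and $\partial_kl(e_j)>0$ for $k\ne j$. These persist under small perturbations of $(J,\Sigma)$. Finally, for $d\ge q-1$, matrices of rank $q-1$ are dense in $\{J:Ju=0\}$. ∎

**Proof of Corollary 3.1.** Let $Z=J-J^E$, and let the columns of $U\in\mathbb R^{d\times(q-1)}$ be an orthonormal basis of the range of $J^E$. Take a stationary point at angle α from $\omega^E$, and rescale it to a Euclidean unit vector ω. Then

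$$s\sin\alpha\le\|U^TJ^E\omega\|_2\le\|J\omega\|_2+\|U^TZ\|_F\le\frac{\sqrt{\|\Sigma\|_2\,l(\omega^E)}}{\rho(\omega^E)}+\|U^TZ\|_F.$$

The last step uses $S(\omega)\preceq\|\Sigma\|_2I_d$ and Theorem 3.1.

The vector $J\omega^E$ has mean zero and covariance $S(\omega^E)/n$, so $\mathbb E[l(\omega^E)]=d/n$. Each entry of $U^TZ$ has mean zero and variance at most $\|\Sigma\|_2/n$, so $\mathbb E\|U^TZ\|_F^2\le q^2\|\Sigma\|_2/n$. Jensen's inequality concludes the proof. ∎

**Proof of Corollary 3.2.** The matrix $\tilde\Sigma=\Sigma+\mathrm{vec}(J)\mathrm{vec}(J)^T$ is admissible and has blocks $\mathbb E[f_jf_k\,gg^T]$. It replaces $S(\omega)$ by $S(\omega)+J\omega(J\omega)^T$. By the Sherman–Morrison formula, its objective is $\tilde l=l/(1+l)$. Thus $l$ and $\tilde l$ have the same stationary points, local minimizers and global minimizers.

*Part 1.* The blocks of $\tilde\Sigma$ are positive semidefinite, so Theorem 3.2 applies to $\tilde l$.

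*Part 2.* By Lemma A.2, $\rho(\omega^E)>0$ for $\tilde\Sigma$. By Theorem 3.1, every stationary point of $l$ has value zero, and so equals $\omega^E$. The sample mean and covariance converge almost surely. Admissibility is an open condition, and $\nabla l$ is continuous in $(\omega,J,\Sigma)$. Hence every accumulation point of sample stationary points is stationary for $l$. Compactness of Δ gives the claim.

*Part 3.* On each trajectory, $(bf_k-af_j)(bf_j-af_k)\ge0$, that is,

$$(a^2+b^2)f_jf_k\ge ab\,(f_j^2+f_k^2).$$

As in the Pólya–Szegő inequality, multiply by $(y^Tg)^2$, take expectations, and apply the inequality of arithmetic and geometric means. This gives $\rho_{\tilde\Sigma}\ge2ab/(a^2+b^2)$. Now apply Lemma A.2 and Theorem 3.1. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** If $\rho_\Sigma<1$, Theorem 3.1 gives a strict local minimizer that is not global. This contradicts both statement 1 and statement 2, so each of them implies statement 3. Conversely, statement 3 implies statement 1 by Theorem 3.1.

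Assume statement 3 and factor $\Sigma_{jk}=A_j^TA_k$. Each $A_j$ is injective by admissibility. Equality in the Cauchy–Schwarz inequality shows that $A_jy$ is a positive multiple of $A_1y$ for every $y\ne0$. So every non-zero vector is an eigenvector of $(A_1^TA_1)^{-1}A_1^TA_j$, and the multiple is a constant $a_j>0$. Hence $A_j=a_jA_1$, which is statement 4 with $Q=A_1^TA_1$.

Under statement 4, the sublevel sets of $l$ are $\{\omega\in\Delta:\|J\omega\|_{Q^{-1}}\le t\,a^T\omega\}$. These are convex, which gives statement 2.

Finally, convexity for every $J$ implies statement 4. If $a$ is a multiple of $\mathbf 1$, then $l$ is a convex quadratic on Δ. Otherwise, $\tau=a^T\omega$ ranges over a non-degenerate compact interval in $(0,\infty)$. Take $J=x(a-c\mathbf 1)^T$ with $\|x\|_{Q^{-1}}=1$. Then $l=(1-c/\tau)^2$ on Δ. Its second derivative in τ is $6c^2/\tau^4-4c/\tau^3$, which is negative for small $c>0$. ∎

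**Lemma A.3.** *Let $\Sigma\succ0$. If ω is a local minimizer of $l$ on $V\setminus\{0\}$ for a subspace $V\subseteq\mathbb R^q$, and $l(\omega)>0$, then $\dim V\le d$.*

*Proof.* Otherwise, the map $L$ of Lemma A.1 vanishes at some non-zero $v\in V$. The derivative of $l$ along $v$ is zero, so (5) gives

$$l(\omega+tv)=l(\omega)-t^2|v|_y^2+O(t^4).$$

Since $y\ne0$ and $\Sigma\succ0$, we have $|v|_y>0$. This contradicts local minimality. ∎

**Proof of Theorem 4.2.** The case $d<q$ follows from Lemma A.3. In alternative 1, $l$ is a generalized Rayleigh quotient, whose local minimizers are global. It remains to assume that $d\ge q$ and that alternative 2 fails, and to deduce alternative 1.

Fix $\omega=e_1$. Replacing $J$ by $RJ$ and $\Sigma_{jk}$ by $R\Sigma_{jk}R$, with $R=\Sigma_{11}^{-1/2}$, leaves $l$ unchanged. We may therefore assume $S(\omega)=I_d$.

*Step 1: a family of local minima.* Let $y,z\in\mathbb R^d$ be orthonormal. Let $v\in\mathbb R^q$ satisfy $\langle\omega,v\rangle_y=0$ and $|v|_y=1$. Extend to a basis $\omega,v_2=v,v_3,\dots,v_q$ of $\mathbb R^q$ that is orthonormal for $\langle\cdot,\cdot\rangle_y$. Since $d\ge q$, we can also extend to orthonormal vectors $y,z_2=z,z_3,\dots,z_q$ in $\mathbb R^d$. For $\lambda\ge1$, define $J_\lambda$ by

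$$J_\lambda\omega=y,\qquad J_\lambda v_i=2S(\omega,v_i)y+\lambda z_i\quad(2\le i\le q).$$

Then $l(\omega)=1$, $y^TJ_\lambda v_i=0$ and $Lv_i=\lambda z_i$. By (5),

$$l\Big(\omega+\sum_{i\ge2}c_iv_i\Big)=1+(\lambda^2-1)\|c\|_2^2+O(\|c\|_2^3).$$

For $\lambda>1$, the point ω is a non-degenerate local minimizer on this affine slice. By scale invariance, it is a local minimizer on $\mathbb R^q\setminus\{0\}$. If it were not global, every matrix near $J_\lambda$ would have a trap, which is alternative 2. Hence $l\ge1$ everywhere for $J_\lambda$. Letting $\lambda\downarrow1$, the same holds for $J_1$.

*Step 2: the cubic term.* For $J_1$, equation (5) gives

$$\begin{aligned}l(\omega+tv)&=1-t^2+t^2\,\|z-tS(v)y\|^2_{(I_d+2tS(\omega,v)+t^2S(v))^{-1}}\\&=1-2t^3\big(z^TS(v)y+z^TS(\omega,v)z\big)+O(t^4).\end{aligned}$$

Since $l\ge1$, the cubic coefficient vanishes. The same argument applies with $-z$ in place of $z$, so the two terms vanish separately:

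$$z^TS(\omega,v)z=0,\qquad z^TS(v)y=0.\tag{8}$$

By homogeneity in $v$, (8) holds whenever $y,z$ are orthonormal and $\langle\omega,v\rangle_y=0$.

*Step 3: conclusion.* Take any $v\in\mathbb R^q$ and any orthonormal $y,z$. Put $b=y^TS(\omega,v)y$, and apply (8) to $v-b\omega$. The first identity gives

$$z^TS(\omega,v)z=y^TS(\omega,v)y.$$

Choosing $y,z$ to be eigenvectors shows that $S(\omega,v)=bI_d$, with $b$ independent of $y$. Hence $S(v-b\omega)=S(v)-b^2I_d$. The second identity now gives $z^TS(v)y=0$ for all orthonormal $y,z$, so $S(v)$ is a multiple of $I_d$. The multiple is a positive definite quadratic form $v^TBv$. Undoing the normalization and polarizing gives alternative 1 with $Q=\Sigma_{11}$. ∎

### A.3 Proofs of Section 5

We use the multihomogeneous Bézout theorem (Morgan and Sommese, 1987). Consider $m+d$ polynomial equations in $(x,y)\in\mathbb C^m\times\mathbb C^d$, where the $k$-th has degree at most $a_k$ in $x$ and at most $b_k$ in $y$. The number of non-singular solutions is at most the coefficient of $\alpha^m\beta^d$ in $\prod_k(a_k\alpha+b_k\beta)$.

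**Lemma A.4.** *Let $\Sigma\succ0$, and let $F$ be a relatively open face of Δ of dimension $m$. The restriction of $l$ to $F$ has at most $4^m\binom{d+m}{m}$ non-degenerate critical points, and at most that many strict local minimizers.*

*Proof.* The case $m=0$ is trivial. Otherwise, parametrize $F$ affinely as $\omega(x)$ with $x\in\mathbb R^m$. For $c\in\mathbb R^m$, set

$$\Phi(x,y)=2y^TJ\omega(x)-y^TS(\omega(x))y-c^Tx.$$

Maximizing over $y$ gives $l(\omega(x))-c^Tx$. The Hessian of this function is the Schur complement of the invertible block $-2S(\omega(x))$ in the Hessian of Φ. So each of its non-degenerate critical points gives a non-singular solution of $\nabla\Phi=0$.

This system has $d$ equations of bidegree at most $(2,1)$ and $m$ equations of bidegree at most $(1,2)$. Its Bézout number is

$$\sum_i4^i\binom di\binom mi\le4^m\binom{d+m}{m}.$$

Taking $c=0$ proves the first claim.

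Now take any finite set of strict local minimizers. For all small $c$, the function $l-c^Tx$ has a distinct local minimizer near each of them. By Sard's theorem, we can choose $c$ to be a regular value of $\nabla_xl$, and then these critical points are non-degenerate. This proves the second claim. ∎

**Proof of Theorem 5.1.** *Upper bound.* Apply Lemma A.3 to the span of a face. It shows that a local minimizer of positive value lies in an open face of dimension $m\le\min\{d,q\}-1$. For $d\ge m+1$,

$$\binom{d+m}{m}\Big/\binom{d-1}{m}=\prod_{i=1}^m\frac{d+i}{d-i}\le\binom{2m+1}{m}\le4^m,$$

because the product is largest at $d=m+1$. Lemma A.4 and Vandermonde's identity now give

$$N(d,q)\le\sum_{m=0}^{\min\{d,q\}-1}16^m\binom{q}{m+1}\binom{d-1}{m}\le16^{\min\{d,q\}-1}\binom{d+q-1}{d}.$$

*Lower bound.* Choose $\Lambda>1$ with $d(1+q/\Lambda)^2<d+\frac12$. Let $J_{ij}=\Lambda^{2ij}$, and let Σ be diagonal, with variance $J_{ij}^2$ for entry $(i,j)$. Writing $x_i(\omega)=(J_{ij}\omega_j)_{j\le q}$, we have on Δ

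$$l(\omega)=\sum_{i=1}^d\frac{\|x_i(\omega)\|_1^2}{\|x_i(\omega)\|_2^2}.$$

The $i$-th term is at least $\|x_i\|_1/\|x_i\|_\infty$. It is thus at least 1, and at least 2 if the largest entry of $x_i$ is not unique.

There are $\binom{d+q-1}{d}$ non-decreasing maps $\sigma:\{1,\dots,d\}\to\{1,\dots,q\}$. For each of them, let $C_\sigma$ be the set of $\omega\in\Delta$ such that, for all $i$, the unique largest entry of $x_i(\omega)$ has index $\sigma(i)$. These sets are disjoint and relatively open in Δ. On their relative boundaries, $l\ge d+1$.

Let $t_j=\#\{i:\sigma(i)\le j\}$, and define $\omega\in\Delta$ by $\omega_{j+1}/\omega_j=\Lambda^{-2t_j-1}$. The ratio of entry $j+1$ to entry $j$ of $x_i(\omega)$ is $\Lambda^{2i-2t_j-1}$. This is at least Λ if $j<\sigma(i)$, and at most $1/\Lambda$ otherwise. So $\omega\in C_\sigma$, and

$$l(\omega)\le d(1+q/\Lambda)^2<d+\tfrac12.$$

The minimum of $l$ over the closure of $C_\sigma$ is therefore attained in $C_\sigma$, at a local minimizer. This conclusion, and the positivity of $l$ on Δ, persist for all matrices in a neighborhood of $J$.

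We next make these minimizers strict. Fix ω in an open face of positive dimension and let $y=S(\omega)^{-1}J\omega\ne0$. Adding $yw^T$ to $J$, with $w^T\omega=0$, leaves $y$ unchanged. By (6), it adds $2\|y\|_2^2\,w$ to the gradient. Since ω is not tangent to the face, such vectors $w$ induce every linear form on the tangent space. Hence the gradient along the face is a submersion as a function of $(\omega,J)$.

By parametric transversality, almost every matrix in the neighborhood makes all critical points on all open faces non-degenerate. By Lemma A.4, there are then finitely many local minimizers. They are all strict, because a non-strict local minimizer is a limit of other local minimizers.

*Optimal experts.* Take the instance just built with $q-1$ features, and append a zero column to $J$, so that $\omega^E=e_q$. Its model is the covariance of uncorrelated random columns $Z_1,\dots,Z_{q-1}$. Extend it by

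$$Z_q=W-\sum_{j<q}Z_j,$$

where $W$ is independent of the other columns and has covariance $I_d$. The new model is positive definite. On the facet $\omega_q=0$, equation (6) gives

$$\partial_ql(\omega)=-2\langle\omega,e_q\rangle_y=2\sum_{j<q}\omega_j|e_j|_y^2>0.$$

So every strict local minimizer on the facet is one on Δ. There are at least $\binom{d+q-2}{d}$ of them, and they are traps because $l(e_q)=0$.

*Two features.* For $q=2$, the adjugate formula writes $l$ as a ratio of two binary forms of degree $2d$, with positive denominator. If $l$ is constant, it has no strict minimizer. Otherwise, its critical points on the projective line are zeros of the Jacobian determinant of these forms, which is a non-zero form of degree $4d-2$. Maxima and minima alternate, so there are at most $2d-1$ local maxima. Consecutive strict local minimizers on Δ are separated by a local maximum. Hence $N(d,2)\le2d$.

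For $d=1$, the general lower bound gives equality. For $d\ge2$, take the unperturbed diagonal instance. Its matrix $J$ has rank 2, so $l>0$ on the whole projective line. Moreover,

$$l(1,t)-d=\sum_{i=1}^d\frac{2\Lambda^{2i}t}{1+\Lambda^{4i}t^2}$$

is a non-constant odd rational function. It has at least $d+1$ local minima on $[0,\infty]$. It therefore has at least $d$ local maxima and $d-1$ local minima in $(0,\infty)$. By oddness, it has at least $2d-1$ local maxima on the projective line.

Choose a proper closed arc containing all these maxima in its interior, and an invertible matrix $T$ that maps Δ projectively onto this arc. The instance

$$\big(JT,\ (T\otimes I_d)^T\Sigma(T\otimes I_d)\big)$$

has objective $l(T\omega)$. The $2d-1$ maxima split Δ into $2d$ intervals, and each interval contains a strict local minimizer of positive value. ∎

**Proof of Theorem 5.2.** The sums $\sum_jx_j$ with $\|x_j\|_{\Sigma_{jj}^{-1}}\le t\omega_j$ form a compact convex set, with support function $y\mapsto t\sum_j\omega_j|e_j|_y$. The vector $J\omega$ belongs to this set if and only if $y^TJ\omega$ is at most the support function for all $y$. This is the condition $l_0(\omega)\le t^2$. The constraints (3) are jointly convex in $(\omega,x)$, so $l_0$ is quasi-convex.

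Fix $y\ne0$ and let $p_j=\omega_j|e_j|_y$. Then

$$\Big(\sum_jp_j\Big)^2\ \ge\ |\omega|_y^2\ \ge\ \rho_\Sigma\Big(\sum_jp_j\Big)^2+(1-\rho_\Sigma)\sum_jp_j^2\ \ge\ \frac{1+(q-1)\rho_\Sigma}{q}\Big(\sum_jp_j\Big)^2.$$

The three steps use the triangle inequality, the definition of $\rho_\Sigma$, and the Cauchy–Schwarz inequality. Set $\kappa=q/(1+(q-1)\rho_\Sigma)$. By (4), we obtain $l_0\le l\le\kappa\,l_0$ on Δ. Therefore

$$l(\omega_0)\le\kappa\min_\Delta l_0\le\kappa\min_\Delta l.\qquad∎$$
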